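# Sharp Speed Limits for Feedback-Linearized Cars with Time-Invariant Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-linearized predictive control of a car becomes convex once the state-dependent input constraints are replaced by a fixed inner approximation. This paper asks how much speed this replacement must cost when the linearizing output can be chosen. We consider the continuous-time kinematic car with wheelbase $l$, speed bound $\bar v$, steering-rate bound $\bar\omega$ and steering limit $\bar\varphi$. The outputs are smooth and static, with a decoupling matrix independent of position. A speed is *certified* if the fixed set admits every steady turn at that speed. We prove that the best certified speed, over all such outputs and sets of any shape, tends to $\min(\bar v,2l\bar\omega)$ as $\bar\varphi\to\pi/2$. One explicit output attains this value, whereas the speed certified by the usual look-ahead point tends to zero. For outputs defined in the car's own frame, we obtain the supremum in closed form for every $\bar\varphi$. It equals $\bar v$ exactly when $\bar v\sin^2\bar\varphi\le2l\bar\omega$.

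## I. INTRODUCTION

Model Predictive Control (MPC) is attractive for autonomous vehicles because it handles actuator limits explicitly. Its cost depends on the prediction model, and Feedback Linearization (FL) offers one that is both linear and exact. For a car, the position of a suitable point obeys two single integrators [2]. The price is that the box of admissible inputs becomes a parallelogram that moves with the state, so the optimization is nonconvex.

Constraint handling for FL and flatness-based MPC has been studied in [3], [4] and, more recently, [6]. The closest work is that of Tiriolo and Lucia [1], which builds on [5]. They linearize a point ahead of the front wheel, compute a disc contained in all the parallelograms, and obtain a real-time quadratic program. These works fix the output before treating the constraints.

The choice of output has been studied for other purposes. Wang and Xu [7] relate virtual reference points to the stability of the internal dynamics, and Mizzoni et al. [8] study which output components can be kept when inputs are removed. To our knowledge, no bound is known on how far the conservatism of [1] can be reduced by changing the output.

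### A. Paper's Contribution and Organization

We measure conservatism by the speed at which steady turns remain feasible predictions. A steady turn uses no steering rate, so the car itself can drive every such turn at $\bar v$. For the outputs of Assumption 1 below, the contributions are the following.

- For every look-ahead distance, the point used in [1] certifies at most $\min(\bar v\cos\bar\varphi,\frac12l\bar\omega\cot\bar\varphi)$. An explicit output certifies $\min(\bar v,2l\bar\omega)$. If $\tan\bar\varphi\le2$, it also gives local exponential full-state tracking of every admissible reference with uniformly positive speed.
- For body-fixed outputs, we find the optimal certified speed for all parameter values. We also characterize, up to strictness of one inequality, the speed-versus-steering profiles achievable with stable zero dynamics.
- No heading-dependent output and no non-circular set improves on $\min(\bar v,2l\bar\omega)$ in the limit $\bar\varphi\to\pi/2$. At a fixed $\bar\varphi$, we determine the optimum of this larger class only within a factor $4.5$.

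Section II formulates the problem and Section III solves it. Section IV gives numerical values, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

We identify $\mathbb R^2$ with $\mathbb C$ and write $u\wedge u'=\operatorname{Im}(\bar uu')$. For a compact convex set $C$, let $|C|$ be its area, $C^\circ$ its polar, and
$$N_C(u)=\max_{z\in C}z\wedge u$$
its support function rotated by a right angle. The mixed area $[C,D]$ is symmetric, nonnegative, monotone and Minkowski-linear, with $[C,C]=|C|$ [10]. Symmetric sets and ellipses are centered at the origin.

**Lemma 1 (classical).** *Let $C$ and $B$ be symmetric compact convex sets, $B$ with nonempty interior. Let $\gamma$ be a closed $\mathcal C^1$ curve with convex hull $K$ and signed area $\mathcal A=\frac12\oint\gamma\wedge d\gamma$. Then:*

1. *$\oint N_C(d\gamma)\ge2[K,C]$, with equality if $\gamma$ runs once around $\partial K$;*
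2. *$\oint N_C(d\gamma)\ge2\sqrt{|C||\mathcal A|}$;*
3. *$|B||B^\circ|\ge8$;*
4. *$|B^\circ|\ge\pi^2|E|/[B,E]^2$ for every nondegenerate ellipse $E$.*

*Proof.* Item 1 says that, in any seminorm, a closed curve is at least as long as the boundary of its hull. For a simple curve, item 2 follows from item 1 and Minkowski's inequality $[K,C]^2\ge|K||C|$. In general, split an approximating polygon into simple loops and use subadditivity of the square root. Item 3 is Mahler's theorem [11]. Item 4 is invariant under linear maps, so let $E$ be the unit disc. With $h$ the support function of $B$, we have $|B^\circ|=\frac12\int h^{-2}$ and $[B,E]=\frac12\int h$, and Jensen's inequality applies. ∎

### A. Car-like vehicle modeling

Let $\zeta=x+iy$ be the midpoint of the rear axle, $\theta$ the heading and $\varphi$ the steering angle. The model is
$$\dot\zeta=ve^{i\theta},\qquad\dot\theta=\kappa v,\qquad\dot\varphi=\omega,\qquad\kappa=\frac{\tan\varphi}{l},$$
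with $|v|\le\bar v$, $|\omega|\le\bar\omega$ and $|\varphi|\le\bar\varphi<\pi/2$. Put $\eta=(\theta,\varphi)$. The signed turning radius is $R=l\cot\varphi$, and $\bar R=l\cot\bar\varphi$.

### B. Problem's statement

**Assumption 1.** The output is $z=L\zeta+p(\theta,\varphi)$, where $L$ is a real-linear map of the plane and $p$ is smooth and $2\pi$-periodic in $\theta$. In
$$\dot z=w=m_1v+m_2\omega,\qquad m_1=Le^{i\theta}+\kappa p_\theta,\qquad m_2=p_\varphi,$$
the determinant $m_1\wedge m_2$ never vanishes.

**Remark 1.** This covers every smooth static output whose decoupling matrix is invertible and depends only on $\eta$. Indeed, for such an output $z(\zeta+\zeta_0,\eta)-z(\zeta,\eta)$ is constant along trajectories. By controllability it depends only on $\zeta_0$, and it is then additive in $\zeta_0$.

The input $w$ must lie in the parallelogram $\mathcal U(\eta)=\{m_1v+m_2\omega:|v|\le\bar v,\ |\omega|\le\bar\omega\}$. By Cramer's rule, a symmetric compact convex set $C$ lies in $\mathcal U(\eta)$ if and only if
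$$N_C(m_1)\le\bar\omega\,|m_1\wedge m_2|,\qquad N_C(m_2)\le\bar v\,|m_1\wedge m_2|.\tag{1}$$
Every time-invariant inner approximation is a subset of $\hat{\mathcal U}=\bigcap_\eta\mathcal U(\eta)$. This set is symmetric, compact and convex, with nonempty interior.

**Definition 1.** The *speed profile* and the *certified speed* of an output are
$$V(\varphi)=\max\{v: v\,m_1(\theta,\varphi)\in\hat{\mathcal U}\ \ \forall\theta\},\qquad\underline V=\min_{|\varphi|\le\bar\varphi}V(\varphi).$$

Thus $0<V(\varphi)\le\bar v$, and a steady turn faster than $V(\varphi)$ violates the convexified constraint.

**Definition 2.** An output is *body-fixed* if $z=\zeta+e^{i\theta}P(\varphi)$. It is *minimum phase* if its linearized zero dynamics are exponentially stable along every motion with constant $\varphi$ and constant $v>0$.

**Problem 1.** Find the supremum $V^*$ of $\underline V$ under Assumption 1, and its supremum $V_b$ over body-fixed outputs.

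## III. PROPOSED SOLUTION

We first treat body-fixed outputs, for which $\hat{\mathcal U}$ is a disc. We then bound all other outputs by following the closed curves that they trace during steady turns.

### A. Input Constraint Characterization for Body-Fixed Outputs

In Sections III-A to III-C, a prime denotes $d/d\kappa$. For a body-fixed output, $m_1=e^{i\theta}(1+i\kappa P)$ and $m_2=e^{i\theta}P'/(l\cos^2\varphi)$. Write
$$1+i\kappa P=\sigma e^{i\beta},\qquad P'=e^{i\beta}(b+id),$$
with $\sigma>0$, $\sigma(0)=1$ and $\beta(0)=0$. Differentiating $P=(\sigma e^{i\beta}-1)/(i\kappa)$ gives
$$\kappa^2b=\kappa\sigma\beta'-\sin\beta,\qquad\kappa^2d=\sigma-\kappa\sigma'-\cos\beta.\tag{2}$$
Assumption 1 means that $d$ never vanishes.

**Lemma 2.** *The set $\hat{\mathcal U}$ is a disc. Its radius is the largest $r$ such that, for all $\varphi$,*
$$|d|\ge\frac{rl\cos^2\varphi}{\bar\omega},\qquad r\sqrt{b^2+d^2}\le\bar v\sigma|d|,\tag{3}$$
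*and $V(\varphi)=r/\sigma$. The characteristic polynomial of the zero dynamics linearized along a steady turn is proportional to*
$$d\,s^2+v\,\frac{\sin\beta}{\kappa}\,s+v^2(\sigma-\kappa\sigma'),\tag{4}$$
*where $\sin\beta/\kappa$ is extended continuously to $\kappa=0$.*

*Proof.* Changing $\theta$ rotates $\mathcal U(\eta)$, so the intersection is a disc, and (1) becomes (3).

Linearize $we^{-i\theta}=\sigma e^{i\beta}v+P'\dot\kappa$ about a steady turn with $\delta w=0$. Dividing by $e^{i\beta}$ and separating real and imaginary parts gives
$$\sigma\,\delta v=-v\sigma'\delta\kappa-b\,\delta\dot\kappa,\qquad d\,\delta\dot\kappa=-v\sigma(\delta\theta+\beta'\delta\kappa).$$
Differentiate the second equation and substitute $\delta\dot\theta=\kappa\,\delta v+v\,\delta\kappa$. Since $\sigma\beta'-\kappa b=\sin\beta/\kappa$, this yields (4). ∎

**Proposition 1.** *The output $P=l+\Delta e^{i\varphi}$ of [1], with $\Delta>0$, has*
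$$\underline V=\min\Big(\bar v,\frac{\Delta l\bar\omega}{D}\Big)\frac{l\cos\bar\varphi}{D}\le\min\Big(\bar v\cos\bar\varphi,\ \tfrac12l\bar\omega\cot\bar\varphi\Big),$$
*where $D=\sqrt{l^2+\Delta^2\sin^2\bar\varphi}$.*

*Proof.* Here $m_1=e^{i(\theta+\varphi)}(l+i\Delta\sin\varphi)/(l\cos\varphi)$ and $m_2=i\Delta e^{i(\theta+\varphi)}$. By (1), $r=\min(\bar v,\Delta l\bar\omega/D)$, while $\max\sigma=D/(l\cos\bar\varphi)$. The inequality follows from $D\ge l$ and $D^2\ge2l\Delta\sin\bar\varphi$. ∎

### B. Outputs That Lose No Speed in Turns

For $a>0$, consider
$$z=\zeta+ae^{i\theta}+ae^{i(\theta+\beta)},\qquad\beta=2\arctan(a\kappa).\tag{5}$$

**Proposition 2.** *With $\psi=\theta+\beta$, the output (5) satisfies*
$$\dot z=e^{i\psi}\big(v+i\ell(\varphi)\omega\big),\qquad\ell(\varphi)=\frac{2la^2}{l^2\cos^2\varphi+a^2\sin^2\varphi}.$$
*Its profile is the constant $\min(\bar v,\bar\omega\min\ell)$. In particular, for $a=l$,*
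$$z=\zeta+le^{i\theta}+le^{i(\theta+2\varphi)},\qquad\dot z=e^{i(\theta+2\varphi)}(v+2il\omega),\tag{6}$$
*and $\underline V=\min(\bar v,2l\bar\omega)$ for every $\bar\varphi$.*

*Proof.* Since $e^{i\beta}=(1+ia\kappa)/(1-ia\kappa)$, we have $1+ia\kappa(1+e^{i\beta})=e^{i\beta}$. Hence $\dot z=e^{i\psi}(v+ia\dot\beta)$, and $a\,d\beta/d\varphi=\ell$. So $|m_1|=1$, and $\mathcal U(\eta)$ is a rectangle with half-sides $\bar v$ and $\ell\bar\omega$. ∎

**Remark 2.** The point (5) lies on the turning circle of the rear axle, as the goal point of pure pursuit does [9]. Points aimed along a multiple of the steering angle, such as (6), go back, as far as we recall, to [7]. The contribution here is their optimality, together with the following stability bound.

**Proposition 3.** *Let $a\tan\bar\varphi\le2l$. Consider a reference trajectory of the car that satisfies the constraints, has continuous inputs, and has $\inf v_r>0$. For the output (5) and any $k_0>0$, the law $w=w_r-k_0(z-z_r)$ makes the full-state error locally uniformly exponentially stable. If $\sup|w_r|<\underline V$ and $\sup|\varphi_r|<\bar\varphi$, all constraints hold for small initial errors.*

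*Proof.* Use the coordinates $(z,\psi,\beta)$, which are uniformly equivalent to the original ones near the reference. With $\tau=\tan(\beta/2)$,
$$a\dot\beta=\operatorname{Im}(we^{-i\psi}),\qquad\dot\psi=\dot\beta+\frac\tau a\operatorname{Re}(we^{-i\psi}).$$
Linearizing along the reference with $\delta w=0$ gives
$$\delta\dot\beta=-\frac{v_r}a\delta\psi,\qquad\delta\dot\psi=\Big(\tau_r\dot\beta_r-\frac{v_r}a\Big)\delta\psi+\frac{v_r}aj\,\delta\beta,$$
where $j=(1+\tau_r^2)/2\in[\frac12,\frac52]$. Note that $\frac{d}{dt}\ln j=\tau_r\dot\beta_r$. The variables $\chi=\delta\psi/(2j)$ and $\xi=\delta\beta/2-\chi$ therefore remove the steering rate:
$$\dot\chi=\frac{v_r}a\xi,\qquad\dot\xi=-\frac{v_r}a(j\chi+\xi).$$
The positive definite form $\Phi=\xi^2+\xi\chi+\frac32\chi^2$ satisfies
$$\dot\Phi=-\frac{v_r}a\big(\xi^2+2(j-1)\xi\chi+j\chi^2\big).$$
The form in parentheses has determinant $j-(j-1)^2\ge\frac14$, so $\Phi$ decays exponentially.

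The full linearization is a cascade of this system and $\delta\dot z=-k_0\delta z$, with bounded coupling. The nonlinear remainder is uniformly quadratic, so Lyapunov's indirect method applies [12, Thm. 4.13]. The last claim follows from stability and the strict margins. ∎

### C. Optimal Body-Fixed Outputs

A designer may not need the same speed at every steering angle. The next result describes the available trade-offs.

**Theorem 1.** *The profile $F=V$ of a minimum-phase body-fixed output satisfies, for $0<|\varphi|\le\bar\varphi$,*
$$\frac d{d\varphi}\frac R{F(\varphi)}<0,\qquad\frac d{d\varphi}\Big(\frac R{F(\varphi)}+\frac R{F(0)}\Big)\le-\frac1{\bar\omega}.\tag{7}$$
*Conversely, if a smooth $F:[-\bar\varphi,\bar\varphi]\to(0,\bar v]$ satisfies both inequalities strictly, then some minimum-phase body-fixed output has $V\ge F$.*

*Proof.* Put $r=F(0)$, $\sigma=r/F$ and $\lambda=r/(l\bar\omega)$. Since $\frac d{d\varphi}(\sigma/\kappa)=-l(\sigma-\kappa\sigma')/\sin^2\varphi$, conditions (7) read
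$$\sigma-\kappa\sigma'>0,\qquad1+\sigma-\kappa\sigma'\ge\lambda\sin^2\varphi.\tag{8}$$

*(I) Necessity.* The last coefficient of (4) is positive at $\kappa=0$. Stability thus forces $d(0)>0$, hence $d>0$ everywhere, and then $\sigma-\kappa\sigma'>0$. The second inequality follows from (2), (3) and $\cos\beta\ge-1$. It uses only $d>0$.

*(II) Sufficiency.* Define
$$\tau=a\kappa\exp\int_0^\kappa\frac{1-\sigma(s)}{s\,\sigma(s)}\,ds,\qquad\beta=2\arctan\tau,\qquad P=\frac{\sigma e^{i\beta}-1}{i\kappa},$$
where $\sigma$ is viewed as a function of $\kappa$. These functions are smooth at $\kappa=0$. We have $\kappa\sigma\beta'=\sin\beta$, so $b=0$, and the second condition in (3) reduces to $F\le\bar v$.

By (2), the first condition holds with $d>0$ provided that
$$\frac{2\tau^2}{1+\tau^2}\ge f:=1-\sigma+\kappa\sigma'+\lambda\sin^2\varphi,$$
the case $\kappa=0$ following by continuity. Now $f=O(\kappa^2)$, and $\max f<2$ by strictness in (8). So $f/(2-f)$ is at most a constant times $\kappa^2$, and $\tau^2\ge f/(2-f)$ for large $a$. This is the required inequality, and it gives $V\ge r/\sigma=F$. All coefficients of (4) are positive, so the output is minimum phase. ∎

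**Theorem 2.** *For all parameter values,*
$$V_b=\min_{0<\varphi_0\le\bar\varphi}\ \frac{2\cot\varphi_0-\cot\bar\varphi}{\dfrac{\bar\varphi-\varphi_0}{l\bar\omega}+\dfrac{\cot\bar\varphi}{\bar v}}.\tag{9}$$
*Minimum-phase outputs approach this value. Moreover, $V_b=\bar v$ if and only if $\bar v\sin^2\bar\varphi\le2l\bar\omega$.*

*Proof.* Denote the right-hand side of (9) by $V_0$. Taking $\varphi_0=\bar\varphi$ shows that $V_0\le\bar v$.

*(I) Upper bound.* Suppose $d>0$. Integrate the second inequality in (7) over $[\varphi_0,\bar\varphi]$ and use $\underline V\le V(\cdot)\le\bar v$. With $R_0=l\cot\varphi_0$,
$$\frac{\bar\varphi-\varphi_0}{\bar\omega}\le\frac{R_0-\bar R}{V(0)}+\frac{R_0}{V(\varphi_0)}-\frac{\bar R}{V(\bar\varphi)}\le\frac{2R_0-\bar R}{\underline V}-\frac{\bar R}{\bar v}.$$
Hence $\underline V\le V_0$.

Suppose $d<0$. Then (2), (3) and $\cos\beta\le1$ give $\frac d{d\varphi}\frac{\sigma-1}\kappa\ge r/\bar\omega$. The quotient is smooth at $0$. Integrating over $[-\bar\varphi,\bar\varphi]$ and dividing by $2r\bar R$ yields
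$$\frac1{\underline V}\ge\frac1r+\frac{\bar\varphi}{\bar R\bar\omega}\ge\frac1{\bar v}+\frac{\bar\varphi}{\bar R\bar\omega}\ge\frac1{V_0}.$$

*(II) Construction.* Fix $0<v<V_0$ and put $\lambda=v/(l\bar\omega)$. On $(0,\bar\varphi]$ define
$$G(\varphi)=2\cot\varphi-\int_0^\varphi g,\qquad g=\max(0,\lambda-2\csc^2\varphi).$$
We claim that $G-(1+v/\bar v)\cot\varphi$ has a positive infimum. This is clear where $\lambda\sin^2\varphi\le2$, because there $G=2\cot\varphi$. If $\lambda\sin^2\varphi_0=2$ for some $\varphi_0<\bar\varphi$, then $G=2\cot\varphi_0-\lambda(\varphi-\varphi_0)$ on $[\varphi_0,\bar\varphi]$. On that interval the difference is concave. It is positive at $\varphi_0$, and it is positive at $\bar\varphi$ because $v<V_0$. This proves the claim.

Replace $g$ by a uniformly close smooth function that is nonnegative, vanishes near $0$, and strictly exceeds $\lambda-2\csc^2\varphi$. We still have
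$$(1+v/\bar v)\cot\varphi<G\le2\cot\varphi.$$
Define $F$ by $v/F=G\tan\varphi-1$ and extend it evenly. Then $F=v$ near $0$, and $v\le F<\bar v$. For $\varphi>0$, the two derivatives in (7) are
$$-\frac lv(\csc^2\varphi+g)<0,\qquad-\frac lv(2\csc^2\varphi+g)<-\frac1{\bar\omega}.$$
Theorem 1 gives a minimum-phase output with $\underline V\ge v$.

Finally, $V_0=\bar v$ means that $2(\cot\varphi_0-\cot\bar\varphi)\ge\bar v(\bar\varphi-\varphi_0)/(l\bar\omega)$ for all $\varphi_0$. By convexity of the cotangent, this is equivalent to $2\csc^2\bar\varphi\ge\bar v/(l\bar\omega)$. ∎

### D. A Speed Limit for Heading-Dependent Outputs

Now take any output satisfying Assumption 1. The set $\hat{\mathcal U}$ need not be a disc, and the curves traced by $z$ may intersect themselves. After reflecting the $z$-plane if necessary, $m_1\wedge m_2>0$. Put
$$B=\hat{\mathcal U}/\underline V,\qquad E=L\{|\zeta|\le1\},\qquad\alpha=[B,E],\qquad\lambda=\frac{\underline V}{l\bar\omega}.$$
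Then $m_1\in B$ for all $\eta$. At $\varphi=0$ we have $m_1=Le^{i\theta}$, so $E\subset B$ and $|E|\le\alpha$.

During the left turn of radius $R\ge\bar R$ about the origin, the output traces the closed curve
$$\gamma(R,\theta)=R\,n(\theta)+p(\theta,\varphi(R)),\qquad n(\theta)=L(-ie^{i\theta})\in E.$$
Its derivatives are $\gamma_\theta=Rm_1\in RB$ and $\gamma_R=n+k$, where $k=-m_2\sin^2\varphi/l$. By (1),
$$k\wedge\gamma_\theta\ge\mu N_B(\gamma_\theta),\qquad\mu(R)=\lambda\sin^2\varphi=\frac{\lambda l^2}{l^2+R^2}.\tag{10}$$
Since $|n\wedge\gamma_\theta|\le N_B(\gamma_\theta)$, the Jacobian $\gamma_R\wedge\gamma_\theta$ is positive wherever $\mu>1$.

Let $\mathcal A(R)$ and $K_R$ be the signed area and the convex hull of $\gamma(R,\cdot)$, and set
$$S(R)=\int_0^{2\pi}N_B(\gamma_\theta)\,d\theta>0,\qquad T(R)=\int_0^{2\pi}|n\wedge\gamma_\theta|\,d\theta.$$

**Lemma 3.** *We have*
$$\frac{d\mathcal A}{dR}\ge\mu S-T,\qquad T\le\min(S,2R\alpha),\qquad|\mathcal A|\le\frac{\pi^2R^2}{|B^\circ|}.\tag{11}$$
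*If $d\mathcal A/dR\ge gS$ on $[R_a,R_b]$ for a continuous $g>0$, then*
$$\int_{R_a}^{R_b}g\,dR\le c\,(R_a+R_b),\qquad c=\frac\pi{\sqrt8}<\frac76.\tag{12}$$

*Proof.* Integration by parts gives $d\mathcal A/dR=\int\gamma_R\wedge\gamma_\theta\,d\theta$, so (10) yields the first bound. We have $T\le S$ because $n\in B$. Also $|n\wedge\gamma_\theta|\le RN_B(n)$. Since $n$ is the velocity of the curve $-Le^{i\theta}$, Lemma 1(1) gives $\int N_B(n)\,d\theta=2\alpha$, and this extends to singular $L$ by continuity.

The norm with unit ball $B$ is $N_{iB^\circ}$, and $\gamma(R,\cdot)$ has length at most $2\pi R$ in this norm. Lemma 1(2) gives the third bound.

For (12), put $\rho=\operatorname{sgn}(\mathcal A)\sqrt{|\mathcal A|/|B|}$. By (11) and Lemma 1(3), $|\rho|\le cR$. The area is strictly increasing, so it vanishes at most once. Elsewhere, Lemma 1(2) gives $d\rho/dR\ge g$. Integrating proves (12). ∎

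The area estimate (12) does not give the sharp constant. We also need the hulls to grow in every direction.

**Lemma 4.** *Suppose that $\mu\ge\nu>2$ on $[\bar R,R_0]$ and that $R_1:=5\bar R<R_0$. Then*
$$S(R)\ge2(R-R_1)(\nu\alpha-|E|),\qquad R_1\le R\le R_0.\tag{13}$$

*Proof.* Fix $u$ with $N_B(u)=1$, and consider the Lipschitz function
$$H(R)=N_{K_R}(u)=\max_\theta\gamma(R,\theta)\wedge u.$$
At a maximizing $\theta$, the vector $\gamma_\theta$ is a nonzero multiple of $u$, so (10) gives $|k\wedge u|\ge\nu$. Where $H$ is differentiable, its derivative is $(n+k)\wedge u$ at any maximizer. Since $|n\wedge u|\le N_E(u)\le1$, at each such $R$
$$\frac{dH}{dR}\ge\nu-N_E(u)>1\qquad\text{or}\qquad\frac{dH}{dR}<-1.\tag{14}$$

Suppose the second case occurs at some $R_*\in(R_1,R_0)$. The map $\gamma$ is a local diffeomorphism, so $H$ has no local maximum in $(\bar R,R_0)$. Hence $H$ is strictly decreasing on $[\bar R,R_*]$. The second case then holds almost everywhere on this interval, and
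$$H(\bar R)-H(R_*)>4\bar R.$$

A point outside $K_{\bar R}\cup K_{R_*}$ has winding number zero with respect to both $\gamma(\bar R,\cdot)$ and $\gamma(R_*,\cdot)$. As the Jacobian is positive, it has no preimage in the annulus between them. For $\bar R<R<R_*$, a point of $\gamma(R,\cdot)$ attaining $H(R)$ lies outside $K_{R_*}$, so it lies in $K_{\bar R}$. Thus $z\wedge u$ varies by more than $4\bar R$ on $K_{\bar R}$. But $|\gamma_\theta\wedge u|\le\bar R$ on the closed curve $\gamma(\bar R,\cdot)$, so this variation is at most $\pi\bar R$, a contradiction.

The first case in (14) therefore holds almost everywhere on $[R_1,R_0]$. Integrating it for every $u$ gives
$$K_R+(R-R_1)E\supset K_{R_1}+\nu(R-R_1)B.$$
Taking mixed areas with $E$ yields $[K_R,E]\ge(R-R_1)(\nu\alpha-|E|)$. Finally, $S\ge2[K_R,B]\ge2[K_R,E]$ by Lemma 1(1). ∎

**Theorem 3.** *For every $\bar\varphi\in(0,\pi/2)$,*
$$\min\Big(\bar v,\frac{2l\bar\omega}{\sin^2\bar\varphi}\Big)\le V_b\le V^*\le\min\Big(\bar v,\frac{9l\bar\omega}{\bar\varphi^2}\Big).\tag{15}$$
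*Moreover,*
$$\lim_{\bar\varphi\to\pi/2}V^*=\min(\bar v,2l\bar\omega).\tag{16}$$
*In particular, among outputs and fixed sets valid for all $|\varphi|<\pi/2$, the output (6) with its disc is optimal.*

*Proof.* *(I) Bounds (15).* The lower bound follows from Proposition 2 as $a\to\infty$. For the upper bound, suppose $\lambda\bar\varphi^2>9$. For $\bar\varphi/2\le\varphi\le\bar\varphi$ we then have $\mu\ge2\lambda\bar\varphi^2/\pi^2>1$. Apply (12) with $g=\mu-1$ on the corresponding interval of radii, where $\int\mu\,dR=\lambda l\bar\varphi/2$. This gives
$$\frac{\lambda\bar\varphi}2\le(c+1)\cot\frac{\bar\varphi}2+(c-1)\cot\bar\varphi\le\frac{3c+1}{\bar\varphi}.$$
Hence $\lambda\bar\varphi^2\le6c+2<9$, a contradiction.

*(II) Limit (16).* Fix $\lambda_0>\nu>2$, and define $R_0$ by $\lambda_0l^2/(l^2+R_0^2)=\nu$. Put $R_1=5\bar R$ and $\varepsilon=R_1/R_0$, which tends to zero as $\bar\varphi\to\pi/2$. Suppose that $\varepsilon<1/5$ and that some output has $\lambda\ge\lambda_0$. Then Lemma 4 applies, and there are two cases.

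*Case $\alpha\ge2|E|$.* For $5R_1\le R\le R_0$, (13) and (11) give
$$S\ge3(R-R_1)\alpha\ge\tfrac{12}5R\alpha\ge\tfrac65T.$$
Thus $d\mathcal A/dR\ge\frac76S$, and (12) yields
$$\tfrac76(1-5\varepsilon)\le c\,(1+5\varepsilon).\tag{17}$$

*Case $\alpha<2|E|$.* Now $E$ is nondegenerate and $t=\alpha/|E|\in[1,2)$. By (11) and Lemma 1(4), $|\mathcal A|\le t^2|E|R^2$. By (11) and (13),
$$\frac{d\mathcal A}{dR}\ge2|E|\big(\nu(\nu t-1)(R-R_1)-tR\big).$$
Integrating over $[R_1,R_0]$ and dividing by $|E|R_0^2$ gives
$$(1+\varepsilon^2)(t^2+t)\ge\nu(\nu t-1)(1-\varepsilon)^2.$$
On $[1,2]$ we have $t^2+t\le2(2t-1)$. Since $\nu>2$, we also have $\nu(\nu t-1)\ge\frac{\nu^2}2(2t-1)$. Therefore
$$1+\varepsilon^2\ge\frac{\nu^2}4(1-\varepsilon)^2.\tag{18}$$

Both (17) and (18) fail once $\varepsilon$ is below a threshold that depends only on $\nu$. Hence $V^*\le\lambda_0l\bar\omega$ for $\bar\varphi$ close to $\pi/2$. As $\lambda_0>2$ was arbitrary, (15) gives (16). A design valid for all $|\varphi|<\pi/2$ restricts to every smaller range, which proves the last claim. ∎

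**Remark 3.** These limits concern predictions constrained to one fixed set, such as all moves after the first in the MPC problem of [1]. They do not bound what can be tracked using $\mathcal U(\eta)$ itself, reference-dependent sets, or dynamic FL.

**Remark 4.** With the output (5), the optimization in [1] keeps its size and convex structure. Only the decoupling matrix, the reference output and the disc radius change. Proposition 3 concerns continuous-time linear feedback, and we make no stability claim for a sampled MPC loop.

## IV. NUMERICAL RESULTS

Table I evaluates the formulas for two vehicles, both with $\bar\varphi=0.6$ rad. The first is the QCar of [1], with $l=0.256$ m, $\bar v=1$ m/s and $\bar\omega=10$ rad/s. The second is an illustrative full-size car, with $l=2.7$ m, $\bar v=30$ m/s and $\bar\omega=0.5$ rad/s. The values are kinematic and ignore tire limits. No experiments were performed.

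**Table I. Certified speed (m/s)**

| Output | QCar | Full-size car |
|---|---|---|
| Look-ahead point of [1], any $\Delta$ | $<0.83$ | $<0.99$ |
| Output (6) | $1$ | $2.7$ |
| Output (5) with $a=2\bar R$ | $1$ | $6.8$ |
| Body-fixed supremum (9) | $1$ | $16.6$ |

With the value $\Delta=0.35$ m used in [1], the QCar is certified up to $0.65$ m/s. The output (6) removes this loss entirely. Proposition 3 covers both middle rows.

Whenever $\bar v\ge2l\bar\omega/\sin^2\bar\varphi$, Proposition 1 and (15) show that $V_b$ exceeds the speed certified by any look-ahead distance by a factor of at least $8/\sin2\bar\varphi\ge8$. Approaching $V_b$ may require a point far from the car, which amplifies errors in the measured angles.

## V. CONCLUSIONS

With a time-invariant input set, the steering-rate bound limits the certified speed even on motions that use no steering rate. For smooth static outputs with a position-independent decoupling matrix, the limit over the full steering range is exactly $\min(\bar v,2l\bar\omega)$, and doubling the steering angle in a look-ahead point of length $l$ attains it. For body-fixed outputs, (9) gives the supremum at every steering range. Whether a heading-dependent output can exceed (9) at a fixed range, within the gap left by (15), remains open.
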